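# Prime Motifs and the Computational Cost of Admissible Hierarchical Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper develops a complexity theory for the admissible hierarchical clustering methods for asymmetric networks that are described by finitely many motifs. The class contains reciprocal, semi-reciprocal, and all finitely representable methods. We prove that each such method is generated by a canonical finite set of *primes*, and that the largest treewidth $w$ of a prime governs its cost. The dendrogram can be computed in $O(n^{w+1}\log n)$ time, while computing even one partition is as hard as colorful detection of any prime. Width one singles out reciprocal clustering, and every other method in the class is as hard as triangle detection. From width three on, no matrix algorithm exists, in the min-max dioid or in any other algebra. For semi-reciprocal clustering with parameter $t\ge3$ on $m$ arcs we obtain time $O(m^{2-1/(t-1)}\log m)$ and a matching reduction from clique detection. Finally, semi-reciprocal clustering with $t=2^r+1$ is shown to be extremal among all admissible methods computed by $r$ rounds of arbitrary matrix products followed by single linkage.

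## I. Introduction

The axiomatic study of clustering asks which methods remain once a few requirements are imposed [1]. For finite metric spaces, natural axioms leave only single linkage [2]. For asymmetric networks, Carlsson, Mémoli, Ribeiro, and Segarra showed that the axioms of value and transformation leave a range of *admissible* methods, bounded by reciprocal and nonreciprocal clustering [3]. In [4] they constructed intermediate methods and computed them through matrix powers in the min-max dioid. Many more are obtained by prescribing small networks, or motifs, whose nodes must be clustered [5]–[7]. Motifs are also widely used in applied network clustering [8], [9].

The algorithms in [4] are designed one family at a time and come without lower bounds. They leave open whether dioid matrix operations can compute other admissible methods, whether the intermediate methods must be slower than the extreme ones, and which feature of a method determines its cost. We answer these questions for all methods that have a finite description by motifs.

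The difficulty is that a method does not determine its motifs. Since clusters are closed under chaining, a complicated motif may be redundant even though no simpler motif links the same pairs of nodes. For a single conjunctive query, the core removes redundancy [10], and the treewidth of the core governs the complexity of Boolean evaluation [11], [12]. Example 3 shows that cores fail for clustering. Our main contribution is the invariant that replaces them.

In Section III we define the primes of a method, show that they generate it, and show that they occur inside every description of it. Their largest treewidth is the *width* of the method. In Section IV we compute dendrograms at a cost determined by the width, without ever forming the matrix of linked pairs. In Section V we prove the converse: any algorithm for the method detects each of its primes. We also prove unconditionally that width at least three rules out all matrix algorithms, including spectral ones.

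In Section VI we drop the assumption of a description by motifs. We consider any admissible method obtained by applying single linkage to a matrix computed in $r$ rounds of products. Its ultrametric lies between the semi-reciprocal one with $t=2^r+1$ and the reciprocal one. This gives an exact meaning to the suggestion in [4] that semi-reciprocal methods are algorithmically natural. If the method is also scale invariant, it falls within our class and has width at most two. Section VII lists what remains open.

## II. Preliminaries

A network $N=(X,A)$ consists of a set of $n$ nodes and a function $A:X\times X\to[0,\infty)$ that vanishes exactly on the diagonal. A hierarchical clustering method assigns to it an ultrametric $u$ on $X$. The clusters at resolution $\delta$ are the classes of the relation $u(x,y)\le\delta$, and together they form the dendrogram. A map between networks is *reducing* if it increases no dissimilarity. A method is *admissible* if it satisfies two axioms.

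*(A1) Value.* The nodes of a two-node network merge at the larger of their two dissimilarities.

*(A2) Transformation.* A reducing map between networks is also reducing between their output ultrametrics.

For a real matrix $W$, the single linkage $\mathrm{SL}(W)$ clusters two nodes at resolution $\delta$ if they are joined by a chain in which every link has $W\le\delta$ in at least one direction. The dioid power $A^l$ has as its $(x,y)$ entry the minimum, over chains from $x$ to $y$ with at most $l$ links, of the largest dissimilarity on the chain. The methods $\mathcal H^{t,t'}$ of [4] output
$$u^{t,t'}=\mathrm{SL}\big(\max(A^{t},(A^T)^{t'})\big).\tag{1}$$
The definition in [4] uses a directed closure, which agrees with (1) because it is symmetric [4, Prop. 6]. Reciprocal clustering is $u^{\mathrm R}=u^{1,1}$, semi-reciprocal clustering is $u^{\mathrm{SR}(t)}=u^{t-1,t-1}$, and nonreciprocal clustering is $u^{\mathrm{NR}}=\max(A^{n-1},(A^T)^{n-1})$.

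**Theorem 1 ([3]).** *Every admissible method satisfies $u^{\mathrm{NR}}\le u\le u^{\mathrm R}$.*

A tree decomposition of a graph is a tree of node sets, called bags. Every node and every edge must lie in a bag, and the bags containing a given node must form a subtree. The treewidth is the least possible size of a largest bag, minus one. It is at most one exactly for forests, and at most two exactly for graphs without a $K_4$ minor.

A network is given either as a matrix or in *sparse form*, by listing $m\ge n$ arcs and one larger value taken by all other off-diagonal entries. Constants in running times depend only on the method.

## III. Prime Motifs

### A. Methods of finite type

A *pattern* $G$ is a network whose off-diagonal entries $G(a,b)$ may be infinite. Its *graph* joins $a\ne b$ when $G(a,b)$ or $G(b,a)$ is finite. We view a digraph as a pattern with value $1$ on its arcs and $\infty$ on the other pairs of distinct nodes. All maps between patterns are understood to be reducing.

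A *motif* $(M,p,q)$ is a pattern with two distinct terminals. For a finite set $\Omega$ of motifs and a pattern $G$, let $F(G)$ be the equivalence relation generated by the pairs
$$(h(p),h(q)),\qquad (M,p,q)\in\Omega,\quad h:M\to G.\tag{2}$$
Composing maps shows that every $g:G\to G'$ sends $F(G)$ into $F(G')$.

An admissible method has *finite type* if, for some finite $\Omega$, its clusters at every resolution $\delta>0$ are the classes of $F(X,A/\delta)$. We then say that $\Omega$ describes the method. The admissible methods represented by finitely many networks in the sense of [6] have finite type: use each representer with every pair of its nodes as terminals.

Replacing $\infty$ in $G$ by a sufficiently large number $\Lambda$ does not change the maps in (2). Thus $F(G)$ is the clustering at resolution $1$ of the resulting network, and $F$ depends on the method alone. Theorem 1 also gives the following fact.

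(P) If $(x,y)\in F(G)$, there are chains from $x$ to $y$ and from $y$ to $x$ whose links all have dissimilarity at most $1$.

### B. Decomposition into primes

A map $g:G\to M$ is *split* if there is a map $s:M\to G$ with $g\circ s=\mathrm{id}$. In this case $M$ is a *retract* of $G$, and $s$ preserves all dissimilarities. Let $F'(M)$ be the equivalence relation generated by the images $g(F(G))$, where $g:G\to M$ ranges over all maps that are not split. Then $F'(M)\subseteq F(M)$. We call $M$ a *prime* of the method if
$$F'(M)\ne F(M).$$
Thus a prime contains a merge that cannot be obtained without using all of it. The definition is modeled on minimal generators of a module, and part (b) below is an analogue of Nakayama's lemma.

**Theorem 2.** *Consider an admissible method described by a finite set $\Omega$.*

*(a) Every prime is a retract of a pattern in $\Omega$. There are finitely many primes up to isomorphism, and they can be computed from $\Omega$.*

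*(b) The method is described by the motifs $(M,x,y)$ with $M$ prime, $x\neq y$, and $(x,y)\in F(M)$.*

**Proof.** If no map from a pattern in $\Omega$ to $M$ is split, all the generators (2) of $F(M)$ lie in $F'(M)$. Hence primes are retracts of these patterns. If $g$ is not split, neither is any composition $g\circ h$. Therefore $F'(M)$ is generated by the pairs in (2) that come from non-split maps into $M$. This is a finite test, which proves (a).

For (b), let $E$ be defined as in (2) from the prime motifs. Then $E(N)\subseteq F(N)$ for every pattern $N$. Suppose that the inclusion is strict for some $N$. Call $f:G\to N$ *bad* if $f(F(G))\not\subseteq E(N)$. The identity of $N$ is bad. Write $f'\preceq f$ if $f'=f\circ g$ for some $g$. If $f'$ is bad and $f'\preceq f$, then $f$ is bad.

By (2), every bad map lies above a bad map whose domain is a pattern in $\Omega$. There are finitely many of the latter. Choose one that is minimal for the preorder $\preceq$; it is then minimal among all bad maps. Among the maps equivalent to it, choose $f:M\to N$ with the fewest nodes in its domain.

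We claim that $g:G\to M$ is split whenever $f\circ g$ is bad. Minimality gives $s:M\to G$ with $f\circ g\circ s=f$. Put $e=g\circ s$. The restriction of $f$ to the subpattern $e(M)$ is equivalent to $f$, so $e$ is surjective. Some positive power of $e$ is then the identity, and $e^{-1}$ is reducing. Thus $s\circ e^{-1}$ is a right inverse of $g$, as claimed.

It follows that $f(F'(M))\subseteq E(N)$. Since $f$ is bad, $M$ must be prime. But then $f(F(M))\subseteq E(N)$ by the definition of $E$, a contradiction. ∎

Two methods of finite type therefore coincide if and only if they have the same primes and partition them in the same way. We define the *width* $w$ of a method as the largest treewidth of the graph of a prime. By Theorem 2, it is also the least number for which the method has a description by motifs of treewidth at most $w$. Axiom (A1) forces at least one prime to exist, and (P) then gives $w\ge1$.

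### C. Examples

**Example 1 (the families of [4]).** The method $\mathcal H^{t,t'}$ is described by the directed cycle $C_{t+t'}$ with terminals $0$ and $t$. Its proper subpatterns are acyclic and, by (P), not prime. Hence $C_{t+t'}$ is the only prime. The nonconstant self-maps of this cycle are rotations, so $F(C_{t+t'})$ is congruence modulo $\gcd(t,t')$. Two methods in (1) thus coincide exactly when their parameters have the same sum and the same greatest common divisor. Reciprocal clustering has width one and the others have width two.

**Example 2 (unbounded width).** Let $T_j$ be the tournament on $\mathbb Z_{2j+1}$ with arcs $i\to i+d$ for $1\le d\le j$. The motif $(T_j,0,1)$ is strongly connected and maps onto $C_2$ with its terminals separated, so it describes an admissible method.

Any map from $T_j$ to a digraph without opposite arcs is injective or constant. Indeed, suppose that it identifies $i$ and $i+d$ with $1\le d\le j$. The node $z=i+j+1$ satisfies $i+d\to z\to i$, so it has the same image. Since $i=z+j$, the argument repeats, and steps of size $j+1$ exhaust $\mathbb Z_{2j+1}$. Hence $T_j$ is the only prime, and the width is $2j$.

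**Example 3 (cores do not suffice).** Take the triangles $p\to z\to z'\to p$ and $z\to q\to q'\to z$. Attach $T_j$ by identifying its node $0$ with $p$, and add an arc from $q$ to its node $1$. A self-map fixing $p$ and $q$ cannot collapse $T_j$, because there is no arc $q\to p$. So every retract containing the terminals has treewidth at least $2j$.

Nevertheless, this motif describes $\mathcal H^{1,2}$, which has width two. Its terminals are joined by two triangles. Conversely, it maps onto $C_3$ by sending $T_j$ and $q'$ to $0$, $z$ to $1$, and $z'$ and $q$ to $2$.

## IV. Algorithms

The direct approach computes the resolution at which each pair of nodes is linked and then applies single linkage. This keeps track of both terminals at once, which can raise the treewidth and, in a sparse network, produce $n^2$ pairs. We show that this step is unnecessary.

### A. Dendrograms

The *cost* of an arbitrary function $h$ from the nodes of $M$ to $X$ is $\max_{a\ne b}A(h(a),h(b))/M(a,b)$, where $c/\infty=0$. Thus $h$ is a reducing map into $(X,A/\delta)$ exactly when its cost is at most $\delta$.

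A *join* for a motif $(M,p,q)$ is a tree decomposition of the graph of $M$, together with a table of functions $B\to X$ for each bag $B$. These functions are the *rows*. A function $h$ is *listed* if its restriction to every bag is a row of that bag's table. Given a collection of joins, let $\approx_\delta$ be the equivalence relation generated by the pairs $(h(p),h(q))$ with $h$ listed and of cost at most $\delta$.

**Proposition 1.** *For joins with motifs and decompositions of bounded size and $S\ge n$ rows in total, the hierarchy of relations $\approx_\delta$ can be computed in $O(S\log S)$ time.*

**Proof.** For each row, compute the least cost of a listed function extending it, or $\infty$ if there is none. The cost of a function is the maximum of its costs within the bags. Hence one upward and one downward pass of min-max dynamic programming suffice, as in Yannakakis' algorithm [13]. Each step sorts rows by their restriction to the intersection of two adjacent bags.

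In each join, choose a path of bags $B_0,\dots,B_l$ with $p\in B_0$ and $q\in B_l$. Put
$$S_0=\{p\},\qquad S_i=B_{i-1}\cap B_i\ \ (1\le i\le l),\qquad S_{l+1}=\{q\}.$$
Build a weighted graph $\Gamma$ in which each row of $B_i$ is an edge between its restrictions to $S_i$ and $S_{i+1}$, weighted by the value computed above. Restrictions to $S_0$ and $S_{l+1}$ are identified with nodes of $X$. All other vertices are private to their join and index $i$. We claim that, on $X$, connectivity by edges of weight at most $\delta$ coincides with $\approx_\delta$.

A listed function $h$ of cost at most $\delta$ traces such a path from $h(p)$ to $h(q)$. Conversely, suppose that two such functions $h,h'$ pass through the same private vertex, so that they agree on $S_i$. Use $h$ on the side of the decomposition containing $B_{i-1}$ and $h'$ on the other side. The result is listed and has cost at most $\delta$, whence
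$$h(p)\approx_\delta h'(q)\approx_\delta h'(p).$$
We may therefore label the private vertex by the class of $h(p)$. Label each node of $X$ by its own class. An edge of weight at most $\delta$ lies on the path of some such $h$, so its ends have the same label. This proves the claim, and Kruskal's algorithm on $\Gamma$ gives the hierarchy. ∎

**Theorem 3.** *The dendrogram of a method of finite type and width $w$ can be computed in $O(n^{w+1}\log n)$ time.*

**Proof.** Apply Proposition 1 to the motifs of Theorem 2(b), with optimal decompositions and full tables. ∎

### B. Semi-reciprocal clustering of sparse networks

Smaller tables give faster algorithms. For cycles we obtain them from the degree splitting of Alon, Yuster, and Zwick [14].

**Proposition 2.** *For fixed $t\ge3$, the dendrogram of $u^{\mathrm{SR}(t)}$ for a network in sparse form can be computed in $O(m^{2-1/(t-1)}\log m)$ time.*

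**Proof.** Put $s=t-1$ and $\Delta=m^{1/s}$. All nodes are merged at the value of the unlisted entries. Below that value, only functions that send each arc of $C_{2s}$ to a listed arc or to a single node matter. Call a node heavy if it has more than $\Delta$ outgoing arcs. There are at most $m/\Delta$ heavy nodes.

For each heavy node $z$ and each position $i$ of the cycle, form a join whose bags are $\{i,j,j+1\}$ for the arcs $(j,j+1)$ of $C_{2s}-i$. Its rows send $i$ to $z$ and $(j,j+1)$ to a listed arc or a single node. These joins have $O(m^2/\Delta)$ rows in total and list all relevant functions that use a heavy node.

The remaining functions are listed by one join whose two bags are the halves of the cycle. Its rows are the walks of $s$ steps, with pauses allowed, that avoid heavy nodes. There are $O(m\Delta^{s-1})$ of them. Both row counts are $O(m^{2-1/s})$, and Proposition 1 applies. ∎

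### C. Single partitions

For one resolution, any algebraic speedup for counting the primes carries over to clustering. For a prime $M$, consider the polynomial
$$P_M=\sum_{h}\ \prod_{a}y_{a,h(a)}\prod_{ab}z_{ab,h(a),h(b)},$$
where $h$ ranges over all functions into $X$, $a$ over the nodes of $M$, and $ab$ over the edges of its graph. Let $\omega$ be the exponent of matrix multiplication.

**Proposition 3.** *Given arithmetic circuits of size $T\ge n^2$ for the polynomials $P_M$, the partition at any one resolution can be found with high probability in $T(\log n)^{O(1)}$ operations. For width two this is $n^{\omega+o(1)}$.*

**Proof.** Fix a prime motif $(M,p,q)$ and a set $Y\subseteq X$. Set each $z$ variable to the indicator that both dissimilarity constraints on its edge hold at the given resolution. Set $y_{q,\cdot}$ to the indicator of $Y$ and all other $y$ variables to $1$. Then $\partial P_M/\partial y_{p,x}$ counts the maps with $h(p)=x$ and $h(q)\in Y$. By the Baur–Strassen theorem [15], all first derivatives of a circuit of size $T$ are computed in $O(T)$ operations. Running over the prime motifs, we find in $O(T)$ operations the neighborhood of any $Y$ in the graph of linked pairs.

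We recover the components of this graph by Borůvka's algorithm with sampling, as in [16]. Number the current components in binary. For each bit position and bit value, let $Y$ be the union of the components with that value. At each rate $2^{-i}$ with $0\le i\le\lceil\log_2 n\rceil$, draw $O(\log n)$ random subsets $Y'\subseteq Y$. For each bit of the node names, query the two parts into which that bit divides $Y'$.

A node outside $Y$ has exactly one neighbor in $Y'$ if and only if, for every bit, it is adjacent to exactly one part. It then reads off the name of that neighbor. With high probability, every node that has a neighbor in another component finds one. Merging along the discovered links finishes in $O(\log n)$ rounds.

A graph of treewidth two can be dismantled by repeatedly deleting a node of degree at most two and joining its neighbors. Summing over the deleted node takes at most one matrix product, so $T=n^{\omega+o(1)}$ suffices. ∎

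## V. Lower Bounds

### A. Every algorithm detects every prime

In *colorful detection* of a graph $H$, the input is a graph $Q$ with one part $V_a$ for each node $a$ of $H$. The question is whether one can choose $v_a\in V_a$ so that $v_av_b$ is an edge whenever $ab$ is.

**Theorem 4.** *Consider an admissible method of finite type.*

*(a) For every prime $M$, colorful detection of the graph of $M$ reduces in linear time to computing the clusters of one network, in sparse form, at resolution $1$.*

*(b) The method has width one if and only if it is reciprocal clustering. Otherwise, triangle detection reduces in linear time to computing one of its partitions.*

**Proof.** Given $Q$, define a pattern $G$ on its nodes. For $a\ne b$ and adjacent $v\in V_a$, $v'\in V_b$, put $G(v,v')=M(a,b)$. Make all other off-diagonal entries infinite. The map $\pi:G\to M$ sending $V_a$ to $a$ is reducing, and its right inverses are exactly the solutions of the detection problem.

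If $\pi$ is not split, it sends every class of $F(G)$ into a single class of $F'(M)$. If it has a right inverse $s$, take $(x,y)\in F(M)\setminus F'(M)$. Then $s(x)$ and $s(y)$ are clustered, while their images lie in different classes of $F'(M)$. One scan of the clusters distinguishes the two cases, proving (a).

Reciprocal clustering has width one by Example 1. Conversely, suppose that the graphs of all primes are forests. By (P), the unique path between two clustered nodes of a prime has dissimilarity at most $1$ in both directions on every edge. Reciprocal clustering therefore merges every generating pair of Theorem 2(b). This gives $u\ge u^{\mathrm R}$, and Theorem 1 gives equality.

If $w\ge2$, the graph of some prime has a chordless cycle. Given a graph $J$, use a copy of its node set as the part of each node of this cycle. Put the adjacency relation of $J$ on three edges of the cycle and the identity matching on the others. Make every remaining part a singleton adjacent to all other nodes. This instance has linear size and has a solution exactly when $J$ has a triangle. Now apply (a). ∎

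For width two, the exponent in Proposition 3 is thus optimal unless triangles can be detected polynomially faster than matrices can be multiplied. For larger widths we obtain a dichotomy.

**Corollary 1.** *Consider a recursively enumerable family of finite motif sets $\Omega$, with rational or infinite entries, that describe admissible methods. If their widths are bounded, their dendrograms can be computed in time $f(\Omega)n^{O(1)}$ for some function $f$. If not, no algorithm computes them in time $f(\Omega)n^{o(w/\log w)}$, unless the Exponential Time Hypothesis fails.*

**Proof.** The first statement follows from Theorems 2 and 3. Marx [12] proved that, under this hypothesis, colorful detection has no algorithm of time $f(H)n^{o(k/\log k)}$, where $k$ is the treewidth of $H$, on any recursively enumerable class of unbounded treewidth. Apply this to the graphs of the widest primes of our methods, which are enumerable by Theorem 2(a). Given such a graph, search for a corresponding $\Omega$ and use Theorem 4(a). ∎

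The next result matches Proposition 2. It uses the reduction from cliques to cycles of [17].

**Corollary 2.** *Let $s=t-1\ge2$ and $0<\varepsilon<1/2$. An $O(m^{2-1/s-\varepsilon})$ algorithm for one partition of $u^{\mathrm{SR}(t)}$ would detect cliques of size $2s-1$ in graphs with $\nu$ nodes in time $O(\nu^{2s-1-s\varepsilon})$.*

**Proof.** Arrange $2s-1$ parts cyclically, each consisting of all $(s-1)$-tuples of nodes. Join $(v_1,\dots,v_{s-1})$ to $(v_2,\dots,v_s)$ in the next part when $v_1,\dots,v_s$ form a clique. Any two cyclic positions lie in a common window of length $s$, so colorful cycles correspond to cliques of size $2s-1$. Doubling one part along an identity matching lengthens the cycle to $2s$. The instance has size $O(\nu^s)$, and $C_{2s}$ is prime by Example 1. Apply Theorem 4(a). ∎

Such a polynomial improvement over exhaustive clique search is conjectured to require algebraic techniques like fast matrix multiplication [17].

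### B. Matrix algorithms

A *matrix algorithm* starts from $A$ and forms new $X\times X$ matrices by three kinds of operations:

- transposition;
- arbitrary entrywise functions of earlier matrices;
- products, where the $(x,y)$ entry is an arbitrary function of the multiset $\{\!\{(B(x,z),C(z,y)):z\in X\}\!\}$.

Entries may lie in any set, and the number of steps is unrestricted. Each operation may be chosen according to $n$ and the multisets of entries of earlier matrices. The model covers products over any semiring and all the dioid, grafting, and convex combination formulas of [4]. It also covers inverses and spectral projections, which are polynomials in a matrix with coefficients determined by traces of its powers.

As in the Weisfeiler–Leman analysis of matrix languages [18], define *types* by $\tau_0(x,y)=(A(x,y),A(y,x))$ and
$$\tau_{j+1}(x,y)=\Big(\tau_j(x,y),\ \{\!\{(\tau_j(x,z),\tau_j(z,y)):z\in X\}\!\}\Big).$$
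The type $\tau_j(x,y)$ determines $\tau_j(y,x)$, and $\tau_{j+2}(x,y)$ determines the multiset of all values of $\tau_j$. By induction, the $(x,y)$ entry of the output of a matrix algorithm is determined by the sequence $(\tau_j(x,y))_{j\ge0}$.

We produce pairs of equal type by a form of the Cai–Fürer–Immerman construction [19]. Start with a network $(X,A)$ whose entries are at most $\Lambda$. For each node $v$, fix a subspace $V_v$ of a finite vector space over $\mathbb F_2$, and a coset $V'_v$ of it. For each pair of distinct nodes, fix a system of homogeneous linear equations in their two vectors. Call the vectors *compatible* when they satisfy it.

The *lift* $L$ has nodes $(v,\alpha)$ with $\alpha\in V_v$. The dissimilarity between distinct nodes $(v,\alpha)$ and $(v',\alpha')$ is $A(v,v')$ if $v\ne v'$ and the vectors are compatible, and $\Lambda$ otherwise. The *twisted lift* $L'$ is defined in the same way from the cosets $V'_v$. The two lifts have equally many nodes. Both project to $X$ by reducing maps, and $v\mapsto(v,0)$ is a reducing map into $L$.

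**Claim 1.** *Let $\Sigma_0\supseteq\dots\supseteq\Sigma_r$ be sets of ordered pairs of nodes of $L'$ such that:*

*(i) the nodes of each pair are equal, or lie over distinct nodes and have compatible vectors;*

*(ii) for $j<r$, $(\xi,\eta)\in\Sigma_{j+1}$, and $z\in X$, some $\zeta$ over $z$ has $(\xi,\zeta),(\zeta,\eta)\in\Sigma_j$.*

*If $((v,\sigma),(v',\sigma'))\in\Sigma_j$, then every pair $((v,\alpha),(v',\alpha'))$ in $L$ has the same type $\tau_j$ as $((v,\alpha+\sigma),(v',\alpha'+\sigma'))$ in $L'$.*

**Proof.** By (i) and linearity, the translation preserves equality and compatibility, which settles $j=0$. For the inductive step, let $(z,\rho_z)$ be the node supplied by (ii). The map $(z,\gamma)\mapsto(z,\gamma+\rho_z)$ is a bijection from $L$ to $L'$. By induction, it matches the two multisets in the definition of $\tau_{j+1}$. ∎

**Theorem 5.** *No matrix algorithm computes a method of finite type and width at least three.*

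**Proof.** Let $M$ be a prime whose graph has a $K_4$ minor, and fix $(x,y)\in F(M)\setminus F'(M)$. For a set $S$ of at most three nodes, at least one branch set of the minor avoids $S$. All those that do lie in one component $\beta(S)$ of the graph with $S$ deleted. If $S\subseteq S'$, then $\beta(S')\subseteq\beta(S)$. Choose $z_0\in\beta(\{x,y\})$.

Replace $\infty$ by a large $\Lambda$. Let the vectors at $v$ be the $\mathbb F_2$-valued functions on the edges at $v$, and let $V_v$ consist of those with sum zero. Two vectors are compatible if they agree on the common edge, when there is one. Twist only at $z_0$, where the sum is required to be one.

The nodes $(x,0)$ and $(y,0)$ are clustered at resolution $1$ in $L$, because $M$ maps into $L$. A right inverse of $L'\to M$ would give a set of edges with exactly one node of odd degree, which is impossible. So $L'\to M$ is not split. Since $(x,y)\notin F'(M)$, the nodes $(x,0)$ and $(y,0)$ are not clustered at resolution $1$ in $L'$.

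It remains to show that the two pairs have the same types. Call a function $\phi$ on the edges *defective at $z$* if its sums at the nodes form the vector $\mathbf 1_{z_0}+\mathbf 1_z$. Its restriction $\phi_v$ to the edges at $v$ lies in $V'_v$ for all $v\ne z$. Let every $\Sigma_j$ consist of the pairs $((v,\phi_v),(v',\phi_{v'}))$ with $\phi$ defective at a node of $\beta(\{v,v'\})$. Condition (i) holds, and $\phi=0$ gives the pair $((x,0),(y,0))$.

For (ii), given a third node $v''$, add to $\phi$ a path inside $\beta(\{v,v'\})$ from the defect to $\beta(\{v,v',v''\})$. This leaves $\phi_v$ and $\phi_{v'}$ unchanged. The new defect lies in both $\beta(\{v,v''\})$ and $\beta(\{v'',v'\})$, as required. By Claim 1, a matrix algorithm gives the two pairs the same output, so it errs on one of them. ∎

In particular, the five-node motif $T_2$ of Example 2 describes an admissible method that no matrix algorithm computes.

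## VI. Algorithms of Fixed Depth

We now make no assumption about motifs. A method has *depth $r$* if $u=\mathrm{SL}(W)$, where $W$ is computed by a matrix algorithm whose operations depend only on $n$ and whose products are nested at most $r$ deep. Then $W(x,y)$ is determined by $n$ and $\tau_r(x,y)$. A method is *scale invariant* if it sends $\psi\circ A$ to $\psi\circ u$ for every nondecreasing $\psi:[0,\infty)\to[0,\infty)$ that vanishes exactly at zero.

The next theorem is in the spirit of the homomorphism preservation theorems of Rossman for first-order logic [20], [21], and of their versions for relation algebra [22] and message passing networks [23]. Here the products may count, and only the final dendrogram is assumed to respect reducing maps, so we give a direct proof.

**Theorem 6.** *Every admissible method of depth $r\ge1$ satisfies*
$$u^{\mathrm{SR}(2^r+1)}\le u\le u^{\mathrm R},\tag{3}$$
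*and both bounds are attained by methods of depth $r$. If the method is scale invariant, it has finite type and width at most two.*

**Proof.** Fix $0<\varepsilon\le\delta<\Lambda$. In this proof, turn a digraph $G$ into a network by giving its arcs the value $\varepsilon$ and all other pairs of distinct nodes the value $\Lambda$. Let $F(G)$ denote its clustering at resolution $\delta$.

For distinct nodes $a,b$ of $G$, define the usual tree-depth unravelling $U_{ab}$ as follows. Its nodes are $a$, $b$, and the nonempty sequences of at most $r$ distinct nodes of $G-\{a,b\}$. A sequence projects to its last entry, while $a$ and $b$ project to themselves. Two sequences are *comparable* if one is a prefix of the other, and $a,b$ are comparable with everything. There is an arc between comparable nodes whenever there is one between their projections. The projection $U_{ab}\to G$ is reducing.

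**Claim 2.** *$F(G)$ is generated by the pairs $(a,b)$ for which $(a,b)\in F(U_{ab})$.*

*Proof of Claim 2.* These pairs lie in $F(G)$ by (A2). For the converse we construct lifts of $G$. A vector $\alpha$ at $v$ has one block $\alpha^{ab}$ for each ordered pair of distinct nodes $a,b\ne v$. The coordinates of this block are indexed by the sequences of $U_{ab}$ that end in $v$. For a possibly empty sequence $s$, let $\alpha^{ab}[s]$ be the sum of the coordinates whose index has $s$ as a prefix. Vectors $\alpha$ at $v$ and $\gamma$ at $v'$ are compatible if, in every block they have in common,
$$\alpha^{ab}[s]=\gamma^{ab}[s]\tag{4}$$
for all $s$ in which neither $v$ nor $v'$ occurs before the last position. The lift $L$ requires every block to have sum zero. The twisted lift $L_{ab}$ differs only in requiring sum one in the block $ab$, wherever that block is present.

*First, there is a reducing map $L_{ab}\to U_{ab}$ that commutes with the projections.* Send all nodes over $a$ to $a$ and all nodes over $b$ to $b$. Order the nodes of $G$. For any other $(v,\alpha)$, start from the empty sequence $s$, for which $\alpha^{ab}[s]=1$. As long as $s$ does not end in $v$, we have $\alpha^{ab}[s]=\sum_c\alpha^{ab}[sc]$, and we append the least $c$ with $\alpha^{ab}[sc]=1$. The process stops at a node of $U_{ab}$ over $v$. For compatible vectors at $v$ and $v'$, equation (4) makes the two runs agree until $v$ or $v'$ is appended. Their results are therefore comparable, so arcs go to arcs.

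*Second, every pair $((a,\alpha),(b,\gamma))$ has the same type $\tau_r$ in $L$ and in $L_{ab}$.* Regard a sequence of $U_{ab}$ as a node of $L_{ab}$ by taking its indicator vector in the block $ab$ and zero in the other blocks. Give $a$ and $b$ the zero vector and length zero. Let $\Sigma_j$ consist of the comparable pairs whose lengths are at most $r-j$. Comparable nodes with the same projection are equal, and the other comparable pairs satisfy (4). This is condition (i) of Claim 1.

For (ii), let $s$ be the longest sequence in the pair, taken to be empty if there is none. Given $z$, choose $z$ itself if $z\in\{a,b\}$. Otherwise choose the prefix of $s$ ending in $z$ if there is one, and $sz$ if there is not. Since $(a,b)\in\Sigma_r$, Claim 1 gives the assertion.

Now let $(x,y)\in F(G)$. By (A2), the nodes $(x,0)$ and $(y,0)$ are clustered in $L$, so they are joined by a chain of links with $W\le\delta$. Consider a link whose ends project to $a\ne b$. By the second assertion, it is also a link in $L_{ab}$. By the first assertion and (A2), $(a,b)\in F(U_{ab})$. Projecting the chain proves Claim 2. ∎

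We turn to (3). A simple path among the sequences of $U_{ab}$ has at most $2^r-1$ nodes. Indeed, it stays in one tree of the prefix order, and deleting the root leaves at most two paths in trees of smaller height. If $(a,b)\in F(U_{ab})$, Theorem 1 provides directed paths between $a$ and $b$ in both directions. These can be taken simple, so they have at most $2^r$ arcs. By Claim 2, every pair in $F(G)$ is then clustered at resolution $\varepsilon$ by $u^{\mathrm{SR}(2^r+1)}$.

Given any network $N$ and nodes $x\ne y$, set $\delta=u(x,y)$. Let $\varepsilon$ be the least positive entry of $A$, which is at most $\delta$ by Theorem 1. Let $\Lambda$ be the least entry exceeding $\delta$, or $\delta+1$ if there is none. Let $G$ have the arcs of dissimilarity at most $\delta$. The identity $N\to G$ is reducing, so $(x,y)\in F(G)$. Hence $u^{\mathrm{SR}(2^r+1)}(x,y)\le\delta$ in $N$. The upper bound in (3) is Theorem 1. Both bounds have depth $r$ by (1), since $A^{2^r}$ takes $r$ squarings.

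Finally, suppose that the method is scale invariant, and fix $\varepsilon=\delta=1$ and $\Lambda=2$. Choosing $\psi$ to be a step function shows that the clusters of a network at any positive resolution are the classes of $F(G)$, where $G$ is its threshold digraph. We shrink each $U_{ab}$ by the standard argument for bounded tree-depth [24]. Label every sequence by its arcs to and from $a$, $b$, and its prefixes of each length. Working upward from the leaves, keep only one copy among sibling subtrees that are isomorphic as labeled trees.

The result is a retract that contains $a$ and $b$ and whose size is bounded by a function of $r$. By (A2), it clusters $a$ and $b$ whenever $U_{ab}$ does. By Claim 2, the method is therefore described by the finitely many digraphs of this size with clustered terminals. Single linkage is itself a matrix algorithm, so Theorem 5 gives $w\le2$. ∎

**Remark 1.** Theorem 6 applies to motif counts obtained from matrix products, to entrywise normalizations, and to neural networks built from such layers. If single linkage on the output is admissible, $r$ rounds of these operations never merge two nodes earlier than $r$ dioid squarings do.

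## VII. Conclusion

We showed that an admissible method of finite type is determined by its primes, and we used them to bound its cost from both sides. Reciprocal clustering is the only such method of width one. Methods of width two are as hard as triangle detection, and each of their partitions can be found in matrix multiplication time. Methods of larger width are beyond all matrix algorithms. Among admissible methods of a given depth, semi-reciprocal clustering takes over the extremal role that nonreciprocal clustering has in general.

The lower bounds on time are reductions, and the gap between the exponents $w+1$ and $w/\log w$ is inherited from subgraph detection. Width at most two is necessary for a matrix algorithm, but we have not determined which methods of width two have one. Nonreciprocal clustering is not of finite type, and grafts and convex combinations need not be. Extending the theory of primes to such methods is a natural next step.
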